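# The Independent Margin: Optimal Radius and Step Count for Adaptive Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a universal constant, the largest $L_\infty$ radius that Adaptive Randomized Smoothing (ARS) with masks can certify on any given task. Draw two *independent* random images with different labels, and take the largest root-mean-square difference over pixels. Let $\Delta$ be the least value obtainable in this way. For two classes the optimal radius lies between $\Delta/2$ and $\Delta$, and both constants are sharp. We then find how many steps this radius requires. In dimension $d$, the fraction of it that $k$ steps guarantee is $\Theta\big(\sqrt{(k/d)\log(ed/k)}\big)$ for every $2\le k\le d$. On a task with $N$ images, $O(\log N)$ steps give a constant fraction, which is also tight. Finally, choosing the mask from the clean input can beat ARS by a factor of at most 4, and can lose to it by a factor of order $d^{1/4}$.

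## 1 Introduction

A task can have well-separated classes and still be hard to certify. Randomized Smoothing (RS) (Lécuyer et al., 2019; Cohen et al., 2019) illustrates this: against $L_\infty$ attacks on $d$ pixels, its radius can fall short of the true margin by a factor $\sqrt d$. Other fixed noise distributions meet the same obstacle (Blum et al., 2020; Kumar et al., 2020; Yang et al., 2020).

Lyu et al. (2024) respond with Adaptive Randomized Smoothing (ARS). Their model looks at the image several times. Earlier looks select a mask, and the mask lowers the noise of later looks. They prove that any number of steps is sound, and train a two-step model that improves on RS.

Soundness leaves the power of the method open. *Given a task, what radius can the best masks certify, and how many steps do they need?*

We answer the first half with the **independent margin**, a quantity defined without reference to masks, noise or steps (§2). One formula describes unrestricted classifiers, ARS and static masks. The three cases differ only in how two random images may depend on each other (Table 1).

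We answer the second half with a $k$-step mechanism (§3). Relative to unlimited adaptivity, it loses a factor $O\big(\sqrt{d/(k\log(ed/k))}\big)$ on every task.

We then solve two benchmarks (§4). On an object at an unknown location, the margin shows where the gain from masking comes from. On a path-following task, ARS certifies a constant radius in every dimension, yet no $k$-step mechanism improves on our trade-off by more than a constant.

| Defence | Pairs $(X,Z)$ allowed | Margin | Best radius (two classes) |
|---|---|---|---|
| Any classifier | deterministic | $\Delta_{\rm det}$ | $\Delta_{\rm det}/2$ |
| Adaptive masks | independent | $\Delta$ | between $\Delta/2$ and $\Delta$ |
| Static mask | arbitrary | $\Delta_{\rm all}$ | $\Delta_{\rm all}/2$ |

**Table 1.** Each margin is the minimum of $\max_i\sqrt{\mathbb E(X_i-Z_i)^2}$ over random pairs of differently labelled images.

## 2 Theory for Optimal Adaptivity via Independent Pairs

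We first fix the model and review earlier work (§2.1). We then define the margins and recover the static case (§2.2), characterize the adaptive case (§2.3), and compare ARS with masks that see the clean input (§2.4).

### 2.1 Related Work: Adaptive Smoothing, Input-Dependent Noise, and Adaptive Testing

**Adaptive Randomized Smoothing** (Lyu et al., 2024). Step $t$ of a mechanism $\mathcal M$ computes a nonzero mask $w_t\in[0,1]^d$ from earlier outputs. It releases $w_t\odot x$ with Gaussian noise of variance $\|w_t\|_2^2\sigma_t^2/d$. Dividing by the noise scale, we write the release as
$$m_t=\sqrt{q_t}\odot x+\xi_t,\qquad \xi_t\sim\mathcal N(0,I).\tag{1}$$
The *precision* $q_t\propto w_t\odot w_t$ can be any nonnegative vector with sum $b_t=d/\sigma_t^2$. The $b_t$ are fixed in advance, and $B=\sum_t b_t$ is the *budget*. The mechanism may use a random seed. Its *transcript* consists of the seed and the $m_t$, and a base classifier maps the transcript to a label. We write $|v|_q^2=\sum_i q_iv_i^2$, and call $q$ a *unit* precision if $\|q\|_1=1$.

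If $\mathcal M(x)$ returns some label with probability $p>1/2$, the smoothed prediction is certified at $L_\infty$ radius $\Phi^{-1}(p)/\sqrt B$, where $\Phi$ is the standard normal CDF. This is the certificate of Lyu et al. (2024, Theorem 2.3 and Proposition 2.4), with the runner-up probability bounded by $1-p$ as in their experiments.

A *task* is a set $D\subset[0,1]^d$ of $N<\infty$ images with a nonconstant labelling $h$. Since pixels are quantized, $D$ may be the whole population. A mechanism *certifies* $r$ if
$$\mathbb P\big(\mathcal M(x)=h(x)\big)\ge\Phi(r\sqrt B)\quad\text{for all }x\in D.$$
Let $R_k$ be the supremum of such $r$ over mechanisms with at most $k$ steps and any budget, and let $R_*=\sup_kR_k$.

**Input-Dependent Noise.** Alfarra et al. (2022) tune the noise level on the clean input, and Eiras et al. (2022) tune it pixel by pixel. The usual certificate is then invalid (Súkeník et al., 2022), so these methods keep a memory that prevents differently labelled regions from overlapping. We compare ARS with the best possible Gaussian scheme of this kind.

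**Adaptive Testing** goes back to Chernoff (1959). As $B\to\infty$, the quantity $r^2/2$ is an error exponent for a fixed-budget experiment with $d$ Gaussian arms. Nitinawarat et al. (2013) find the nonadaptive exponent for finitely many hypotheses and give bounds on the adaptive one.

The closest work is on best-arm identification. Komiyama et al. (2022) bound the exponent by the value of a one-shot game, and Komiyama et al. (2025) show that half of this value is achievable. The idea that a one-shot quantity captures adaptivity up to a constant is theirs. Theorem 2.3 adds a formula for arbitrary labelled sets, sharp constants, and a converse that holds at every budget.

Their guarantee for batched tracking requires at least $2d$ batches. Tuynman and Degenne (2025) study batches at fixed confidence. We know of no earlier tight trade-off between batches and the fixed-budget exponent over arbitrary tasks, which is what Theorem 3.1 and Corollary 4.3 provide. Work on noisy queries (Ben-David and Blais, 2020; Pednekar and Podder, 2026) concerns a different quantity, the least budget that gives constant error.

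**Borrowed Techniques.** A potential on differently labelled pairs appears in Golovin et al. (2010), and independent pairs guide queries in Tosh and Dasgupta (2017). Reweighting a distribution to shrink its variance follows Barak et al. (2017). Our telescoping argument is of the kind used in online least squares (Cesa-Bianchi et al., 1996). The path task is a form of pointer chasing (Nisan and Wigderson, 1993).

### 2.2 Static Smoothing from Coupled Pairs

Call a random pair $(X,Z)\in D^2$ *opposing* if $h(X)\ne h(Z)$ almost surely, and set
$$\delta(X,Z)=\max_i\sqrt{\mathbb E(X_i-Z_i)^2}.$$
Let $\Delta_{\rm det}$, $\Delta$ and $\Delta_{\rm all}$ be the minima of $\delta$ over deterministic, independent and arbitrary opposing pairs. We call $\Delta$ the *independent margin*. In an independent opposing pair, $X$ and $Z$ take their labels in disjoint sets.

Every opposing pair has $\sum_i\mathbb E(X_i-Z_i)^2\ge\Delta_{\rm det}^2$, so
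$$0<\Delta_{\rm det}/\sqrt d\le\Delta_{\rm all}\le\Delta\le\Delta_{\rm det}.$$
The largest radius at which any classifier is robust on all of $D$ is $\Delta_{\rm det}/2$. The smallest margin describes static masks. The next statement is essentially the nonadaptive formula of Nitinawarat et al. (2013) in dual form.

**Proposition 2.1 (Static masks).** $R_1=\Delta_{\rm all}/2$.

*Proof.* See Appendix B.1. *Sketch:* choosing a unit precision against a pair of images is a zero-sum game with value $\Delta_{\rm all}^2$. ∎

### 2.3 The Optimal Adaptive Radius

Why should adaptivity replace arbitrary pairs by independent ones? A coupled pair can share a random feature, such as a location, that determines where the two images differ. A static mask must hedge over this feature, while an adaptive mask can learn it. The following lemma makes this precise: a mechanism only ever needs to separate independent pairs.

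**Lemma 2.2 (Separating independent pairs suffices).** *Let $\mathcal Q$ be a finite set of precisions, each with sum $b$. Suppose that every independent opposing pair has some $q\in\mathcal Q$ with $\mathbb E\,e^{-|X-Z|_q^2/8}\le1-\eta$. Then a $k$-step mechanism with budget $kb$ has error probability at most $\frac12N^2e^{-\theta\eta k}$ on every $x\in D$. Here $\theta=1$ for two labels and $\theta=1/2$ in general.*

*Proof.* Let $f_t(x)$ be the density of $(m_1,\dots,m_t)$ on input $x$, with $f_0=1$, and define
$$\Psi_t=\sum_{\{x,z\}:\,h(x)\neq h(z)}\sqrt{f_t(x)f_t(z)}.$$
Before step $t$, split the labels into two groups so that pairs across the split carry at least $\theta\Psi_{t-1}$. Such a split exists because a random split separates each pair with probability $1/2$.

The weights across the split factor into a function of $x$ times a function of $z$. Once normalized, they are the law of an independent opposing pair. Use its precision as $q_t$. By (A.3),
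$$\int\Psi_t\,dm_t=\sum_{\{x,z\}:\,h(x)\neq h(z)}\sqrt{f_{t-1}(x)f_{t-1}(z)}\;e^{-|x-z|_{q_t}^2/8}\le(1-\theta\eta)\Psi_{t-1}.$$
Integrating over the whole transcript gives $\int\Psi_k\le\frac12N^2e^{-\theta\eta k}$.

Output the label of a maximizer of $f_k$ over $D$. An error on $x$ requires $f_k(z)\ge f_k(x)$ for some $z$ with another label. For a given $z$ this has probability at most $\int\sqrt{f_k(x)f_k(z)}$, and the sum over $z$ is at most $\int\Psi_k$. ∎

**Theorem 2.3 (Main result: optimal radius).** *Every task satisfies*
$$\Delta/\sqrt8\le R_*\le\Delta.$$
*With two labels, $\Delta/2\le R_*\le\Delta$, and neither constant can be improved.*

*Proof. Lower bound.* Fix $b>0$ and let $\mathcal Q=\{be_1,\dots,be_d\}$, so that each step reads one pixel. Every independent opposing pair has a pixel with $\mathbb E(X_i-Z_i)^2\ge\Delta^2$. By concavity, $1-e^{-bs/8}\ge s(1-e^{-b/8})$ for $s\in[0,1]$. Lemma 2.2 therefore applies with $\eta=\Delta^2(1-e^{-b/8})$. Letting $k\to\infty$ and using (A.2),
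$$R_*^2\ge2\theta\Delta^2\,\frac{1-e^{-b/8}}{b}.$$
The right side tends to $\theta\Delta^2/4$ as $b\to0$.

*Upper bound.* Take an independent opposing pair with $\delta(X,Z)=\Delta$, and let $u=(\mathbb EX+\mathbb EZ)/2$. By independence, for every pixel $i$,
$$\mathbb E(X_i-u_i)^2+\mathbb E(Z_i-u_i)^2=\operatorname{Var}X_i+\operatorname{Var}Z_i+\tfrac12(\mathbb EX_i-\mathbb EZ_i)^2\le\mathbb E(X_i-Z_i)^2\le\Delta^2.\tag{2}$$
Let $\mathcal M$ certify $r>0$, and let $f(x)$ be its transcript density on input $x$. Fix a transcript. This fixes $Q=\sum_tq_t$, which has sum $B$. By (1), there is a vector $g$ depending only on the transcript and $u$ such that
$$\ln f(x)=\ln f(u)+\langle g,x-u\rangle-\tfrac12|x-u|_Q^2.$$
Average this over $X$ and over $Z$. The linear terms cancel, so Jensen's inequality and (2) give
$$\sqrt{\mathbb Ef(X)\,\mathbb Ef(Z)}\ge\exp\Big(\tfrac12\mathbb E\ln f(X)+\tfrac12\mathbb E\ln f(Z)\Big)\ge f(u)\,e^{-B\Delta^2/4}.$$
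Now integrate over transcripts. The right side gives $e^{-B\Delta^2/4}$, and the left side gives at most $e^{-Br^2/4}$ by Lemma A.1. Hence $r\le\Delta$.

Sharpness is proved in Appendix B.2. ∎

**Remarks.**

**1.** The upper bound holds at every noise level and for every base classifier. It uses only $\|Q\|_1\le B$, so it also covers adaptive splitting of the budget.

**2.** The theorem applies to every subset of $D$. The best certified accuracy at radius $r$ therefore lies between the largest mass of a subset with $\Delta>\sqrt8\,r$ and that of a subset with $\Delta\ge r$. Subsets with a single label count as $\Delta=\infty$.

**3.** General linear filters add little. Suppose that $\|Ae\|_2^2\le b\|e\|_\infty^2$ for all $e$. The little Grothendieck inequality (Pisier, 2012) gives a precision $q$ with $\|q\|_1=\pi b/2$ and $\|Ae\|_2\le|e|_q$ for all $e$. Then $Ax+\xi$ is a randomized post-processing of (1). Allowing such filters multiplies each $R_k$ by at most $\sqrt{\pi/2}$.

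### 2.4 ARS against Masks that See the Clean Input

Suppose that each image $x$ picks its own unit precision $q_x$ at no cost. Gaussian smoothing with a multiple of $q_x$ reports an ellipsoid $E_x=\{v:|v-x|_{q_x}<\rho\}$ (Eiras et al., 2022, Corollary 1). Its inscribed $L_\infty$ radius is $\rho$.

Call the family $(q_x)_{x\in D}$ a *clairvoyant certificate of radius $\rho$* if no point of $[0,1]^d$ lies in two ellipsoids with different labels. This condition is necessary for the reports to be true of any single classifier.

**Corollary 2.4 (Clairvoyance is worth at most a constant).** *If a task has a clairvoyant certificate of radius $\rho$, then $\Delta\ge\rho/\sqrt2$ and $R_*\ge\rho/4$.*

*Proof.* Take $X,Z,u$ as in (2), and let $V$ be $X+Z-u$ clipped to the cube. Then $|V_i-X_i|\le|Z_i-u_i|$ and $|V_i-Z_i|\le|X_i-u_i|$. The point $V$ lies outside $E_X$ or outside $E_Z$, so
$$\rho^2\le|Z-u|_{q_X}^2+|X-u|_{q_Z}^2.$$
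By independence and (2), $\mathbb E|Z-u|_{q_X}^2=\sum_i\mathbb E[q_{X,i}]\,\mathbb E(Z_i-u_i)^2\le\Delta^2$. The other term is bounded in the same way. Thus $\rho^2\le2\Delta^2$, and Theorem 2.3 applies. ∎

## 3 $k$-Step ARS for $L_\infty$ Certification

The mechanism behind Theorem 2.3 takes unboundedly many steps. We now limit their number. Both bounds below are matched up to constants in §4.2.

**Theorem 3.1 (Main result: radius from $k$ steps).** *For every task:*

*(a) If $2\le k\le d$, then*
$$R_k\ge\frac{\Delta}{113}\sqrt{\frac kd\ln\frac{ed}k}.$$

*(b) If $k\ge78\ln N$, then $R_k\ge\Delta/73$.*

Part (b) combines Lemma 2.2 with masks built from pixelwise medians, and is proved in Appendix B.3. Part (a) needs a different mechanism, since $N$ can be exponential in $d$. We start by showing that no opposing pair, however coupled, concentrates near a single point.

**Lemma 3.2 (No common centre).** *For every opposing pair and every $v\in\mathbb R^d$,*
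$$\max_i\mathbb E\big[(X_i-v_i)^2+(Z_i-v_i)^2\big]\ge\Delta^2/4.$$
*If $X$ and $Z$ take their labels in disjoint sets, the bound improves to $\Delta^2/2$.*

*Proof.* In the disjoint case, independent copies $X',Z'$ of the marginals are opposing. For some pixel $i$,
$$\Delta^2\le\mathbb E(X'_i-Z'_i)^2\le2\,\mathbb E\big[(X_i-v_i)^2+(Z_i-v_i)^2\big].$$
In general, some split of the labels separates $h(X)$ from $h(Z)$ with probability at least $1/2$. Condition on this event and order the pair by side. This reduces to the disjoint case and at most doubles each expectation. ∎

The key lemma builds a mask around a current guess $u$. For each pair with different labels, the mask either separates the pair or exposes a large error in $u$. Spending precision $2K$ makes the total progress of order $\ln K$.

**Lemma 3.3 (Look-ahead mask).** *Let $K\ge2$ be an integer and $\ell=(\ln K)/22$. For every $u\in\mathbb R^d$ there is a precision $q$ with $\|q\|_1=2K$ such that*
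$$|x-z|_q^2+|x-u|_{q\wedge1}^2\ge\ell\Delta^2\qquad\text{whenever }x,z\in D\text{ and }h(x)\ne h(z).$$
*Here $q\wedge1$ is the entrywise minimum of $q$ and $1$.*

*Proof.* Consider nonnegative vectors $a,s$ with $\|a\|_1\le K$, $\|s\|_1\le K$ and $s\le1$ entrywise. It is enough to find such vectors with $|x-z|_a^2+|x-u|_s^2\ge\ell\Delta^2$ for all ordered pairs with different labels. Any $q\ge a+s$ with sum $2K$ then works.

Suppose that there are none. By the minimax theorem, some opposing pair satisfies
$$\mathbb E\big[|X-Z|_a^2+|X-u|_s^2\big]\le\ell\Delta^2\quad\text{for all such }a,s.$$
Let $S$ contain the $\min(K,d)$ pixels with the largest values of $\mathbb E(X_i-u_i)^2$. The choices $(a,s)=(Ke_i,0)$ and $(0,\mathbf 1_S)$ give
$$\mathbb E(X_i-Z_i)^2\le\frac{\ell\Delta^2}K\ \ (\text{all }i),\qquad\sum_{i\in S}\mathbb E(X_i-u_i)^2\le\ell\Delta^2,\qquad\mathbb E(X_i-u_i)^2\le\frac{\ell\Delta^2}K\ \ (i\notin S).\tag{3}$$

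We now reweight the pair so that it also concentrates on the pixels in $S$. Set $\lambda=11/\Delta^2$, and let $v\in\mathbb R^S$ maximize
$$F(v)=\mathbb E\exp\Big(-\lambda\sum_{i\in S}(X_i-v_i)^2\Big).$$
A maximizer exists because $F$ is positive, continuous and vanishes at infinity. By Jensen's inequality and (3),
$$F(v)\ge F(u_S)\ge e^{-11\ell}=K^{-1/2}.$$
Let $\tilde{\mathbb E}$ denote expectation after reweighting $(X,Z)$ by the density $\exp\big(-\lambda\sum_{i\in S}(X_i-v_i)^2\big)/F(v)$. This density is at most $\sqrt K$, and the pair is still opposing. Extend $v$ by $v_i=u_i$ for $i\notin S$.

For $i\in S$, maximality gives
$$0\ge\frac{\partial_i^2F(v)}{F(v)}=4\lambda^2\,\tilde{\mathbb E}(X_i-v_i)^2-2\lambda,$$
so $\tilde{\mathbb E}(X_i-v_i)^2\le\Delta^2/22$. Under reweighting, the first and third bounds in (3) grow to at most $\ell\Delta^2/\sqrt K\le\Delta^2/22$. Every pixel therefore satisfies
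$$\tilde{\mathbb E}(X_i-v_i)^2\le\frac{\Delta^2}{22},\qquad\tilde{\mathbb E}(X_i-Z_i)^2\le\frac{\Delta^2}{22},\qquad\text{and hence}\qquad\tilde{\mathbb E}(Z_i-v_i)^2\le\frac{4\Delta^2}{22}.$$
Since $5/22<1/4$, this contradicts Lemma 3.2. ∎

The mechanism has four components. Fix $K=\lceil ed/k\rceil$, so that $3\le K\le4d/k$, and fix a scale $\beta>0$.

**Budget:** step $t$ uses precision $\beta q_t$. The first step is unmasked, with $q_1=\mathbf 1$. Later steps have $\|q_t\|_1=2K$. Hence $B\le9\beta d$.

**Decoding:** each release is rounded to an image $y_t\in D$ that minimizes $\|m_t-\sqrt{\beta q_t}\odot y\|_2$.

**Masks and running average:** set $u_1=y_1$. For $t\ge2$, take $q_t$ from Lemma 3.3 at the guess $u_{t-1}$, and update entrywise:
$$u_t=\frac{u_{t-1}+q_t\odot y_t}{1+q_t}.$$

**Prediction:** output the label of an image $x\in D$ that minimizes $L(x)=\sum_{t=1}^k|x-y_t|_{q_t}^2$.

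*Proof of Theorem 3.1(a).* For $t\ge2$, let $G_t(x)=|x-u_t|_{q_t}^2+\|u_t-u_{t-1}\|_2^2$. Completing the square in each pixel gives
$$\|x-u_{t-1}\|_2^2+|x-y_t|_{q_t}^2=\|x-u_t\|_2^2+G_t(x)+|u_t-y_t|_{q_t}^2.$$
Sum over $t\ge2$. Since $\|x-u_1\|_2^2=|x-y_1|_{q_1}^2$, we obtain $L(x)\ge\sum_{t\ge2}G_t(x)$.

If $h(x)\ne h(z)$, Lemma 3.3 and the triangle inequality through $u_t$ give
$$\ell\Delta^2\le4|x-u_t|_{q_t}^2+2|z-u_t|_{q_t}^2+2\|u_t-u_{t-1}\|_2^2\le4\big(G_t(x)+G_t(z)\big).$$
So $L(x)+L(z)\ge(k-1)\ell\Delta^2/4$ on every run. An error on input $x$ requires $L(z)\le L(x)$ for some such $z$, and therefore $L(x)\ge(k-1)\ell\Delta^2/8$.

Given the past, the event $y_t=y$ requires $y$ to be at least as likely as $x$ for the release $m_t$. By (A.3), this has probability at most $e^{-\beta|x-y|_{q_t}^2/8}$. The decoded images determine the masks, so each sequence $(y_1,\dots,y_k)$ has probability at most $e^{-\beta L(x)/8}$. There are $N^k$ sequences. Using $k-1\ge k/2$ and $\beta\ge B/(9d)$, the error probability is at most
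$$N^k\exp\Big(-\frac{\beta(k-1)\ell\Delta^2}{64}\Big)\le N^k\exp\Big(-\frac B2\cdot\frac{\Delta^2}{12672}\cdot\frac kd\ln\frac{ed}k\Big).$$
Let $\beta\to\infty$ and apply (A.2), noting that $12672<113^2$. ∎

## 4 Solved Benchmarks

We estimate the margins of two families of tasks. The first idealizes the distractor benchmark of Lyu et al. (2024). The second shows that Theorem 3.1 is tight.

### 4.1 Location Benchmark: Classification of an Object in an Unknown Slot

Divide the image into $n$ equal slots. Each image holds one of two distinct objects $o^0,o^1$ in one slot and is zero elsewhere. Its label is the object. Let $a=\|o^0-o^1\|_\infty$ be the class difference and $c=\max(\|o^0\|_\infty,\|o^1\|_\infty)$ the contrast with the background.

**Proposition 4.1 (Location).** *This task has $R_1\le a/(2\sqrt n)$, while*
$$\tfrac12\min\big(a,\,c/\sqrt n\big)\le\Delta\le\min\big(a,\,c\sqrt{2/n}\big).$$

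*Proof.* Placing both objects in the same uniformly random slot gives $\Delta_{\rm all}\le a/\sqrt n$. One fixed slot gives $\Delta\le a$. Independent uniform slots give $\Delta^2\le2c^2/n$, because $(X_i-Z_i)^2\le X_i^2+Z_i^2$.

Conversely, take an independent opposing pair, and let $X$ carry an object with a pixel of value $c$. Its likeliest slot has probability $p\ge1/n$. If $p\le3/4$, that pixel has variance at least $c^2/(4n)$. If $p>3/4$, then $Z$ either avoids the slot or occupies it with probability at least $1/2$. These two cases give $\delta^2\ge\frac38c^2$ and $\delta^2\ge\frac38a^2$. ∎

Adaptivity thus moves the factor $\sqrt n$ from the class difference to the contrast. It helps most when the object is easy to see and hard to classify.

### 4.2 Path Benchmark: Classification by Following a Curve

The image has $T$ layers of $2^m$ pixels, each layer indexed by $\{0,1\}^m$. For $\omega\in\{0,1\}^T$, set $\omega_j=0$ when $j\le0$. In layer $j$, the image $x(\omega)$ equals $1$ at pixel $(\omega_{j-m+1},\dots,\omega_j)$ and $0$ elsewhere. The lit pixels form a path that forks at every layer. The label is $\omega_T$, and $N=2^T$.

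**Proposition 4.2 (Path).**

*(a) $\Delta\ge2/3$, and so $R_*\ge1/3$.*

*(b) If $T=km$, then $R_k^2\le2^{1-m}$.*

*(c) Every clairvoyant certificate has $\rho^2\le4/T+4/2^m$.*

*Proof.* (a) Take an independent opposing pair. Under the equal mixture of the laws of $X$ and $Z$, let $\pi_j$ be the largest probability that a given pixel of layer $j$ is lit. Then $\pi_1\ge1/2$. Each pixel has two successors, so $\pi_{j+1}\ge\pi_j/2$. The last pixel determines the label, so $\pi_T\le1/2$.

The first layer with $\pi_j\le2/3$ therefore has $\pi_j\ge1/3$. Its likeliest pixel $i$ has $\mathbb EX_i+\mathbb EZ_i=2\pi_j$. By independence,
$$\mathbb E(X_i-Z_i)^2=2\pi_j-2\,\mathbb EX_i\,\mathbb EZ_i\ge2\pi_j(1-\pi_j)\ge4/9.$$

(b) Let a $k$-step mechanism certify $r>0$, and let $P_x$ be its transcript law on input $x$. Let $x^t(\omega)$ be $x(\omega)$ with all layers $j\ge tm$ erased. Define $P^\circ_\omega$ as the transcript law when step $t$ is run on $x^t(\omega)$. By the chain rule,
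$$\mathrm{KL}\big(P^\circ_\omega\,\|\,P_{x(\omega)}\big)=\tfrac12\sum_t\mathbb E_{P^\circ_\omega}|x(\omega)-x^t(\omega)|_{q_t}^2.$$
Draw $\omega$ uniformly. Under $P^\circ_\omega$, the precision $q_t$ depends only on the seed, the noise, and the bits with index below $(t-1)m$. The lit pixel in a layer $j\ge tm$ is given by $m$ bits with index above $(t-1)m$. It is thus uniform in its layer and independent of $q_t$. The average divergence is at most $\frac12\sum_tb_t2^{-m}=\frac12B2^{-m}$.

The law $P^\circ_\omega$ does not depend on $\omega_T$. Some choice of the other bits therefore gives differently labelled images $x,z$ and a single law $P^\circ$ with
$$\mathrm{KL}(P^\circ\|P_x)+\mathrm{KL}(P^\circ\|P_z)\le B2^{-m}.$$
By (A.4) and Lemma A.1, the left side is at least $Br^2/2$.

(c) Draw $\omega$ and $J\in\{1,\dots,T\}$ uniformly and independently. Form $\omega'$ by resampling bits $J,\dots,T-1$ and flipping bit $T$. The pair $X=x(\omega)$, $Z=x(\omega')$ is opposing and exchangeable.

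Condition on $\omega$, and take a pixel of layer $j$ that is dark in $X$. If $J>j$, it is dark in $Z$. If $J\le j$, at least $\min(j-J,m-1)$ bits of the index of the lit pixel of $Z$ in this layer are fresh. Our pixel is then lit with probability at most $2^{J-j}+2^{1-m}$. Averaging over $J$ gives at most $2/T+2^{1-m}$.

Let $V=\max(X,Z)$ entrywise. Then $\mathbb E|V-X|_{q_X}^2\le2/T+2^{1-m}$, and the same holds with $Z$ in place of $X$. Since $V$ lies outside one of the two ellipsoids, $\rho^2\le|V-X|_{q_X}^2+|V-Z|_{q_Z}^2$. Take expectations. ∎

**Corollary 4.3 (Optimal step trade-off).** *For all $2\le k\le d$, with the infimum taken over tasks in $[0,1]^d$,*
$$\frac1{113}\sqrt{\frac kd\ln\frac{ed}k}\ \le\ \inf\frac{R_k}{R_*}\ \le\ 8\sqrt{\frac kd\ln\frac{ed}k}.$$

*Proof.* The left inequality follows from Theorems 2.3 and 3.1(a). The right side exceeds $1$ if $k>d/2$. Otherwise, take the largest $m\ge1$ with $km2^m\le d$. Use the path task with $T=km$, padded with dark pixels, which do not affect the proof of Proposition 4.2. Maximality gives $d<k(m+1)2^{m+1}$, and $m+1\le\log_2(2d/k)\le\frac32\ln(ed/k)$. Hence
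$$R_k^2\le2^{1-m}\le6\,\frac kd\ln\frac{ed}k,$$
while $R_*\ge1/3$. Finally, $3\sqrt6<8$. ∎

The path task has three further consequences.

First, the logarithm appears exactly at the second step. Every task has $R_1\ge\Delta_{\rm det}/(2\sqrt d)\ge R_*/\sqrt d$. When $T=m$, fewer than $2^{m+1}$ pixels are ever lit, and deleting the others gives $R_1/R_*=O(1/\sqrt d)$. The guaranteed fraction is thus $\Theta(\sqrt{1/d})$ with one step and $\Theta(\sqrt{(\log d)/d})$ with two.

Second, for $T=km$ we have $R_k/R_*\le3\sqrt2\,N^{-1/(2k)}$. Guaranteeing a fixed fraction of $R_*$ therefore takes $\Omega(\log N)$ steps, which matches Theorem 3.1(b).

Third, Corollary 2.4 has no converse. With $T=2^m=\sqrt d$, every clairvoyant certificate has radius at most $\sqrt8\,d^{-1/4}$, whereas $R_*\ge1/3$.

## 5 Discussion

**Limitations:** Our results describe what masks can express. The mechanisms know the task and may enumerate it, and we do not show that training finds them. They use the full transcript, whereas the base classifier of Lyu et al. (2024) receives a single averaged image. Our upper bounds cover both designs, but not the nonlinear queries that the general ARS theorem also permits.

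The radii are defined with exact probabilities, and our constructions use error probabilities that can be too small to estimate by Monte Carlo. Theorem 3.1(b) is the mildest in this respect: with $k=\lceil78\ln N\rceil$, it needs an error bound only of order $N^{-3}$. We have not optimized the constants in §3.

**Implications:** The margins separate two reasons for a small certificate. If $\Delta_{\rm all}\ll\Delta$, adaptive masks can close the gap. If $\Delta\ll\Delta_{\rm det}$, no masking architecture can, and two distributions over images are enough to prove it. When $\Delta$ is large, the number of steps can still be the obstacle. Two steps may recover only a $\sqrt{(\log d)/d}$ fraction of the optimum, however large the mask network is.

To conclude, the independent margin determines the best radius of adaptive masking up to a constant. A constant fraction of it is reached in $O(\min(d,\log N))$ steps, and neither term can be improved.

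## A Gaussian Testing Background

**Tails.** For $s\ge0$, the number $4\Phi(s)\Phi(-s)=1-(2\Phi(s)-1)^2$ is the probability that a standard planar Gaussian lies outside $[-s,s]^2$. Comparing this square with its circumscribed and inscribed discs gives
$$e^{-s^2}\le4\Phi(s)\Phi(-s)\le e^{-s^2/2}.\tag{A.1}$$
Also, $-\ln\Phi(-s)\sim s^2/2$ as $s\to\infty$. So for fixed $C$ and $\rho$, along a sequence of mechanisms with $B\to\infty$,
$$\text{error probability}\le Ce^{-B\rho^2/2}\text{ on all of }D\ \Longrightarrow\ \text{every }r<\rho\text{ is eventually certified}.\tag{A.2}$$

**Affinity.** Write $\mathcal A(P,P')=\int\sqrt{dP\,dP'}$. Direct integration gives
$$\mathcal A\big(\mathcal N(a,I),\mathcal N(a',I)\big)=e^{-\|a-a'\|_2^2/8}.\tag{A.3}$$
Under $P$, the event $dP'\ge dP$ has probability at most $\mathcal A(P,P')$. Jensen's inequality under a third law $P^\circ$ gives
$$-2\ln\mathcal A(P,P')\le\mathrm{KL}(P^\circ\|P)+\mathrm{KL}(P^\circ\|P').\tag{A.4}$$

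**Lemma A.1.** *Let $\mathcal M$ certify $r>0$. Let $P,P'$ be its transcript laws on two random images of $D$ whose labels lie in disjoint sets. Then $\mathcal A(P,P')\le e^{-Br^2/4}$.*

*Proof.* Set $s=r\sqrt B$. The output lies in the first label set with probability at least $\Phi(s)$ under $P$ and at most $\Phi(-s)$ under $P'$. The total variation distance is thus at least $2\Phi(s)-1$. Le Cam's inequality $\mathcal A^2\le1-\mathrm{TV}^2$ and (A.1) give $\mathcal A^2\le e^{-s^2/2}$. ∎

## B Proofs

### B.1 Proposition 2.1 (Static masks)

By the minimax theorem,
$$\Delta_{\rm all}^2=\max_{q\text{ unit}}\ \min_{h(x)\neq h(z)}|x-z|_q^2.$$
Use precision $Bq$ for an optimal $q$, and decode by maximum likelihood. By (A.3), the error probability is at most $Ne^{-B\Delta_{\rm all}^2/8}$. Then (A.2) gives $R_1\ge\Delta_{\rm all}/2$.

Conversely, let a one-step mechanism use the possibly random precision $q_1$. Since $\mathbb Eq_1/B$ is a unit precision, some differently labelled $x,z$ satisfy $\mathbb E|x-z|_{q_1}^2\le B\Delta_{\rm all}^2$. By the Neyman–Pearson lemma, the average success probability on these two inputs is at most $\mathbb E\,\Phi(|x-z|_{q_1}/2)$. The map $s\mapsto\Phi(\sqrt s/2)$ is increasing and concave, so this is at most $\Phi(\sqrt B\Delta_{\rm all}/2)$. ∎

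### B.2 Sharpness in Theorem 2.3

A task with two images has $R_*\le\Delta_{\rm det}/2=\Delta/2$, so the lower constant is attained.

For the upper constant, let one class be $\{0\}$ and the other $\{e_1,\dots,e_d\}$. Then $\Delta=1/\sqrt d$. Set $n=\lceil\sqrt d\rceil$ and $\eta=n^{-1/2}$. First read every pixel with precision $\beta$, that is, with noise variance $1/\beta$. Then reread the $n$ pixels with the largest readings, each with precision $4\beta$. Predict the second class if some new reading exceeds $1/2$. The budget is $\beta(d+4n)$.

Each new reading falls on the wrong side of $1/2$ with probability at most $e^{-\beta/2}$. If a lit pixel is not reread, then either its first reading is at most $\eta$, or $n$ dark pixels have readings at least $\eta$. These events have probability at most $e^{-\beta(1-\eta)^2/2}$ and $2^de^{-\beta n\eta^2/2}=2^de^{-\beta/2}$. Letting $\beta\to\infty$ in (A.2) gives
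$$R_2\ge\frac{1-\eta}{\sqrt{d+4n}},$$
which is $(1-o(1))\Delta$ as $d\to\infty$. ∎

### B.3 Theorem 3.1(b) (Logarithmically many steps)

Set $\epsilon=\Delta/5$. We claim that every independent opposing pair has a unit precision $q$ with
$$\mathbb P\big(|X-Z|_q>\epsilon\big)\ge1/4.\tag{B.1}$$

For each pixel, let $u_i$ be a median of $X_i$, chosen among its values. By the minimax theorem and the disjoint case of Lemma 3.2, some unit $q$ satisfies
$$|x-u|_q^2+|z-u|_q^2\ge\Delta^2/2\qquad\text{for all }x\in\operatorname{supp}X,\ z\in\operatorname{supp}Z.\tag{B.2}$$
This $q$ depends only on $u$ and the two supports, so finitely many precisions serve all pairs.

Suppose that (B.1) fails. By independence, there is $z\in\operatorname{supp}Z$ for which the event $G=\{|X-z|_q\le\epsilon\}$ has probability above $3/4$. Since $u_i$ is a median, $|X_i-z_i|\ge|u_i-z_i|$ holds with probability at least $1/2$. Given $G$, it holds with probability at least $(\mathbb P(G)-\frac12)/\mathbb P(G)\ge1/3$. Summing over pixels with weights $q_i$,
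$$|z-u|_q^2\le3\,\mathbb E\big[|X-z|_q^2\,\big|\,G\big]\le3\epsilon^2.$$
Any value $x$ that $X$ takes on $G$ then has $|x-u|_q^2\le2\epsilon^2+6\epsilon^2$. The left side of (B.2) is at most $11\epsilon^2<\Delta^2/2$, a contradiction. This proves (B.1).

Scale these precisions by $b=8/\epsilon^2=200/\Delta^2$. Lemma 2.2 applies with $\eta=(1-e^{-1})/4$, so $\theta\eta\ge1/13$. For $k\ge78\ln N$ we have $2N^2\le N^3\le e^{k/26}$. By (A.1), the error probability is at most
$$\tfrac12N^2e^{-k/13}\le\tfrac14e^{-k/26}\le\Phi\big(-\sqrt{k/26}\big).$$
The budget is $200k/\Delta^2$, so the mechanism certifies $\Delta/\sqrt{5200}\ge\Delta/73$. ∎
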